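# Identifying Optimal Sequential Decisions under Bounded Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Dawid & Didelez (2008) showed that, for the conditional strategies among which an optimum is sought, their general graphical check for G-recursion succeeds only under simple stability. We prove a quantitative form of this theorem. Suppose that unobserved variables can change the probability of each action by at most a given factor. Then the worst-case error of G-recursion *equals* the worst-case departure from simple stability. Its size is governed by an index $\kappa$, obtained from the diagram by a concave maximisation. The error is at least $\min(1,\kappa)/120$. It is at most a constant multiple of $\kappa$ if confounding is weak, or if no action links separate groups of unobserved variables. The constants do not depend on the diagram, the number of decisions or the state spaces. We also give conditions under which these orders apply to the regret of the estimated optimal strategy, and under which no other method does better.

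## 1 INTRODUCTION

Think of a diabetic patient whose insulin dose is revised at every clinic visit. We would like to use clinic records to find the best rule for choosing each dose from the measurements made so far. The standard tool is G-recursion (Robins, 1986), which is justified if the measurements respond to the recorded history in the same way in the clinic as they would under the new rule. This property is called *simple stability*. It will rarely hold exactly, because doctors also react a little to things that they do not write down. Over many visits these small influences can accumulate.

Pearl & Robins (1995) showed that G-recursion can be exact for unconditional strategies even when simple stability fails. The main theorem of Dawid & Didelez (2008) says that the corresponding graphical check brings no such gain once every covariate can influence the outcome, as is typical when we optimise. Their theorem compares two sufficient conditions for an error of zero. It leaves open whether G-recursion can be nearly right when simple stability is far from true, and how large the error can be in a given diagram.

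We address both questions. The worst-case error and the worst-case instability turn out to be equal at every strength of confounding, and we bound their common value from both sides in terms of the diagram. With $N$ decisions, each subject to weak confounding of strength $\varepsilon$, the error has order $\varepsilon\sqrt N$ in some diagrams and $\varepsilon N$ in others, with intermediate orders also occurring. The theorem of Dawid & Didelez follows from the case of zero error. We do not consider sampling error.

Sections 2 and 3 fix the notation. Section 4 defines bounded confounding and the graphical index. The results are stated in section 5, compared with earlier work in section 6 and discussed in section 7. The main proofs are in the appendix.

## 2 GENERAL SET–UP

Let $D$ be a directed acyclic graph with unobserved nodes $\mathbf U$. Its observed nodes appear in a topological order as
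$$L_1,A_1,L_2,\dots,A_N,L_{N+1}=\{Y\},\qquad N\ge1 .$$
The $A_i$ are actions and $Y$ is the outcome. Each $L_i$ with $i\le N$ is a possibly empty set of covariates, and we count $Y$ as the last covariate. We write $\mathbf L^{\le i}=(L_1,\dots,L_i)$, and similarly for other histories.

A *model* gives each node a finite state space and a conditional distribution given its parents. These define the observational regime $o$. We require all conditional probabilities of actions to be positive.

Each action has a set $\mathrm{pa}_{\mathbf s}(A_i)$ of earlier observed nodes on which it may be based. A *strategy* $\mathbf s$ sets each $A_i$ to a function of these nodes and leaves the other conditional distributions unchanged. Let $\mathcal S$ be the set of such strategies, and let $D_0$ be $D$ with the parents of each $A_i$ replaced by $\mathrm{pa}_{\mathbf s}(A_i)$. We call $\mathcal S$ *unrestricted* if every action may use the whole observed past. Randomised strategies are mixtures of deterministic ones and need no separate treatment.

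## 3 OPTIMAL STRATEGIES

Let $P_{\mathbf s}$ be the distribution of $(L_1,\dots,L_{N+1})$ under $\mathbf s$. G-recursion uses in its place
$$G_{\mathbf s}(\mathbf l)=\prod_{i=1}^{N+1}p(l_i\mid \mathbf a^{<i},\mathbf l^{<i};o),$$
where the actions are those prescribed by $\mathbf s$. For a utility $k(Y)$ with values in $[0,1]$, write $P_{\mathbf s}k$ and $G_{\mathbf s}k$ for the true and the computed expectation.

An optimal strategy maximises $P_{\mathbf s}k$. The analyst instead finds a maximiser $\hat{\mathbf s}$ of $G_{\mathbf s}k$, by dynamic programming if $\mathcal S$ is unrestricted. The *regret* of this choice is $\max_{\mathbf s}P_{\mathbf s}k-P_{\hat{\mathbf s}}k$.

## 4 APPROXIMATE IDENTIFIABILITY

### 4.1 SIMPLE STABILITY

Add to $D$ a regime node $\sigma$ with an arrow into every action. The diagram is *simply stable* if $(\mathbf A^{<i},\mathbf L^{<i})$ d-separates $L_i$ from $\sigma$ for all $i$. In that case $G_{\mathbf s}=P_{\mathbf s}$ in every model.

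The general check of Dawid & Didelez (2008) uses graphs $D_i$. In $D_i$ the actions before $A_i$ have their observational parents and those after $A_i$ have their parents under $\mathbf s$. The action $A_i$ has both, and is the only child of $\sigma$. The check succeeds if $(\mathbf A^{\le i},\mathbf L^{\le i})$ d-separates $Y$ from $\sigma$ in $D_i$ for every $i$.

By their Theorem 1, success implies $G_{\mathbf s}k=P_{\mathbf s}k$. By their Theorem 2, it implies simple stability, provided that each $\mathrm{pa}_{\mathbf s}(A_i)$ consists of observational parents of $A_i$ and every covariate is an ancestor of $Y$ in $D_0$.

### 4.2 BOUNDED CONFOUNDING

Let $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)$ be non-negative. An *$\boldsymbol\varepsilon$-model* is a model in which
$$p(a_i\mid x,u;o)\le e^{\varepsilon_i}\,p(a_i\mid x,u';o)$$
for all $a_i$, all values $x$ of the observed parents of $A_i$, and all values $u,u'$ of its unobserved parents. For binary actions this is the sensitivity model of Rosenbaum (2002), up to a factor of two in $\varepsilon_i$.

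Taking suprema over all $\boldsymbol\varepsilon$-models on $D$, all $\mathbf s\in\mathcal S$, all utilities and all choices of $\hat{\mathbf s}$, define
$$\mathrm{Bias}(\boldsymbol\varepsilon)=\sup|G_{\mathbf s}k-P_{\mathbf s}k|,\qquad
\mathrm{Inst}(\boldsymbol\varepsilon)=\sup \mathrm{TV}(G_{\mathbf s},P_{\mathbf s}),\qquad
\mathrm{Reg}(\boldsymbol\varepsilon)=\sup\,(\text{regret}).$$
Here TV is total variation distance. It vanishes exactly when the conditional distributions of all covariates given the past agree in the two regimes, so Inst measures the failure of simple stability.

### 4.3 THE CONFOUNDING INDEX

For an observed node $X$, let $\mathbf U(X)$ be the set of unobserved nodes that have a directed path to $X$ with all intermediate nodes unobserved.

Join two unobserved nodes if both lie in $\mathbf U(X)$ for some covariate $X\in\mathbf L^{\le i}$. The connected components are the *stage-$i$ blocks*. Such a block is *live* if it meets $\mathbf U(X)$ for some $X\in\mathbf L^{>i}$, and *spent* otherwise. Blocks can merge as $i$ increases, but a spent block stays unchanged and spent.

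Let $E_i^+$ be the union of the stage-$i$ blocks that meet $\mathbf U(A_i)$, and let $E_i$ be the union of the live ones among them. The *confounding index* is
$$\kappa=\max_\mu\sum_{i=1}^N\varepsilon_i\sqrt{\mu(E_i)},\tag{1}$$
where $\mu$ ranges over probability distributions on the set of nodes $\mathbf U$. The objective is concave. Define $\kappa_+$ in the same way from the sets $E_i^+$, and put both equal to zero if $\mathbf U$ is empty. Then $\kappa\le\kappa_+\le\sum_i\varepsilon_i$.

**Lemma 1.** $D$ is simply stable if and only if every $E_i$ is empty.

**Proof:** Two nodes are d-connected exactly when some walk between them has all its colliders, and none of its non-colliders, in the conditioning set. Apply this to $\sigma$ and $L_j$, stopping the walk at its first node in $L_j$. It follows that simple stability fails exactly when there is a chain of observed nodes $X_0,\dots,X_m$ such that:

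- $X_0$ is an action and $X_m$ lies in some $L_j$;
- $X_0,\dots,X_{m-1}$ precede $L_j$;
- $\mathbf U(X_{r-1})$ meets $\mathbf U(X_r)$ for each $r$.

If $E_i\ne\emptyset$, such a chain starts at $A_i$. Conversely, given a chain, restart it at the last action $A_i$ along it, and end it at the first subsequent node that is later than $A_i$. Its intermediate nodes are then in $\mathbf L^{\le i}$, so $E_i\neq\emptyset$. ∎

We call $D$ *unbridged* if, for each $i$, either $E_i$ is empty or $\mathbf U(A_i)$ lies within one stage-$i$ block. This covers every simply stable diagram. It also covers every diagram in which the unobserved nodes have no parents and each action has at most one of them as a parent.

### 4.4 EXAMPLES

Take all $\varepsilon_i=\varepsilon$. We list only the arrows out of unobserved nodes.

(a) A fresh $U_i$ points to $A_i$ and $L_{i+1}$. Then $E_i=\{U_i\}$ and $\kappa=\varepsilon\sqrt N$.

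(b) A single $U$ points to every action and to $Y$. Then $\kappa=\varepsilon N$.

(c) As in (a), but $U_i$ also points to $L_i$, each $L_i$ being one node. Then $E_i=\{U_1,\dots,U_i\}$ and $\kappa=\varepsilon N$. Conditioning on the covariates makes independent, short-lived confounders as harmful as a permanent one.

(d) Each set of $r$ actions has its own unobserved parent, which also points to $Y$. Then $\sum_i\mu(E_i)=r$, and $\kappa=\kappa_+=\varepsilon\sqrt{rN}$.

The first three diagrams are unbridged.

## 5 ERROR BOUNDS FOR OPTIMAL STRATEGIES

We use two assumptions.

**Assumption 1.** In $D$, every action has all earlier observed nodes as parents.

This lets the doctor use the whole record. Adding such arrows changes neither simple stability nor the check of section 4.1. In each separation concerned, a new arrow either leaves a conditioned node or enters a node outside the relevant ancestral set.

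**Assumption 2.** Every covariate is an ancestor of $Y$ in $D_0$.

This is the second assumption of Dawid & Didelez. For unrestricted $\mathcal S$ it holds as soon as $A_N$ is an ancestor of $Y$.

**Theorem 1.** Under Assumptions 1 and 2, the following hold for every $\boldsymbol\varepsilon$.

(a) $\mathrm{Bias}=\mathrm{Inst}$ and $\mathrm{Reg}\le2\,\mathrm{Inst}$.

(b) Suppose that $\mathcal S$ is unrestricted and every observed node has a directed path to $Y$ with no intermediate action. Then $\mathrm{Reg}\ge\mathrm{Inst}$.

(c) Suppose that $\mathcal S$ is unrestricted and any two observed nodes are adjacent in $D$. Then every method of evaluating strategies from the observational distribution has worst-case error at least $\mathrm{Inst}/2$. Every method of choosing a strategy, even a randomised method, has worst-case expected regret at least $\mathrm{Inst}/4$.

**Proof:** see appendix.

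**Theorem 2.** Under Assumption 1, the following hold for every $\boldsymbol\varepsilon$.

(a) $\mathrm{Inst}\ge\min(1,\kappa)/120$. Also $\mathrm{Inst}\ge\tanh(\varepsilon_i/4)$ whenever $E_i\ne\emptyset$.

(b) If $D$ is unbridged, then $\mathrm{Inst}\le\kappa/4$.

(c) There is an absolute constant $C$ such that, for any $D$ with $\kappa_+\le1$,
$$\mathrm{Inst}\le\kappa\,\{5+C\kappa_+\log(2N)\}.$$

**Proof:** see appendix.

Together the theorems show that the worst-case error of G-recursion is $\min(1,\kappa)$ up to absolute constants. This holds at every strength of confounding in unbridged diagrams, and whenever $\kappa_+\le1/\log(3N)$ in all other diagrams. The second bound in (a) shows that the constant $1/4$ in (b) cannot be reduced.

**Corollary.** Under Assumptions 1 and 2, the following are equivalent:

(i) $D$ is simply stable;

(ii) G-recursion is exact for every model and every $\mathbf s\in\mathcal S$;

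(iii) $\mathrm{Bias}(t,\dots,t)=o(t)$ as $t\to0$;

(iv) $\sup_{\boldsymbol\varepsilon}\mathrm{Bias}(\boldsymbol\varepsilon)<1$.

**Proof:** (i) implies (ii), which implies (iii) and (iv). If (i) fails, Lemma 1 and the two theorems give $\mathrm{Bias}(t,\dots,t)\ge\tanh(t/4)$, contradicting both (iii) and (iv). ∎

The general check implies (ii), so this contains Theorem 2 of Dawid & Didelez. In fact any non-trivial uniform guarantee for G-recursion already forces simple stability.

**Remark.** Some restriction on $\kappa_+$ is needed in Theorem 2(c). Let $N=n+1$, let the single node $U$ consist of fair signs $U_1,\dots,U_n$, and let $U'$ be uniform on $\{1,\dots,n\}$. Put $L_{j+2}=U_j$. Take binary actions whose probabilities of being 1 are small multiples of
$$\exp(\varepsilon_1U_{U'}/2)\ \text{ for }A_1,\qquad M^{\,j\,\mathbf I\{U'=j\}}\ \text{ for }A_{j+1}.$$
The block $\{U'\}$ is spent, so $\kappa=\varepsilon_1$ for every $M$. Set all actions to 1 and let $M\to\infty$. Just before $L_{j+2}$, the observational posterior of $U'$ concentrates on $j$. Hence $G_{\mathbf s}$ tends to the distribution of $n$ independent signs with mean $\tanh(\varepsilon_1/2)$. For any $\varepsilon_1>0$, the distance of this limit from $P_{\mathbf s}$ tends to 1 as $n$ grows.

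## 6 RELATION TO OTHER APPROACHES

Tian (2008) reduced the identification of conditional strategies to that of unconditional ones, and Shpitser & Sherman (2018) proved the resulting algorithm complete for unrestricted policies. Shpitser, VanderWeele & Robins (2010) gave a complete criterion for ordinary covariate adjustment, and the equivalence of (i) and (ii) above is in the same spirit. These results decide whether an error can be avoided altogether. They do not give its size.

Sensitivity analyses for sequential decisions bound the value of a strategy for a given observational distribution (Namkoong et al., 2020; Kallus & Zhou, 2020; Tan, 2025). Alvarez & Ferrando (2026) derive bounds from that distribution and a causal graph. Closest to our question are Bruns-Smith (2021) and Kausik et al. (2024), who contrast confounders redrawn at each step with persistent ones in Markov decision processes. Those cases correspond to examples (a) and (b). We know of no earlier two-sided bound for a general diagram.

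Several ingredients of the proofs are borrowed. The contrast between $N$ and $\sqrt N$, and the use of relative entropy in Theorem 2(b), parallel group privacy and composition in differential privacy (Dwork, Rothblum & Vadhan, 2010; Bun & Steinke, 2016). Without covariates, Lemma 3 below follows from the inequality of Finner (1992). Our proof adapts the entropy argument of Gavinsky et al. (2015) to blocks that merge and are partly revealed over time. The dyadic decomposition is that of the Rademacher–Menshov inequality. Passing a value through colliders by means of parities is a standard device, reviewed by Carey, Lee & Evans (2024).

## 7 DISCUSSION

Under Assumptions 1 and 2, G-recursion is in the worst case exactly as inaccurate as simple stability is violated. The index (1) shows how confounding at different decisions combines: strengths add within a block, and their squares add across separate blocks.

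Our bounds are worst cases over models and state spaces, so a particular data set may allow tighter ones. The constant 120 has not been optimised. We do not know whether the logarithm in Theorem 2(c) is necessary, and we have not determined the order of the error for strongly confounded diagrams that are not unbridged.

## APPENDIX

### PROOF OF THEOREM 1

To *copy* a value along a directed path, give each node on the path an extra component that repeats the value held by its predecessor. At an intermediate action the strategy does the copying, while under $o$ the extra component is uniform and independent of everything before it. The original components ignore all extra components.

Copying observed values turns an $\boldsymbol\varepsilon$-model into an $\boldsymbol\varepsilon$-model. Under $o$, the extra components in an observed history are functions of the original history and of independent noise. Conditioning on them therefore does not change the distribution of the original components of the next covariates. So $G_{\mathbf s}$ and $P_{\mathbf s}$ are unchanged on the original components, and the copies are correct under both.

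Fix an $\boldsymbol\varepsilon$-model and a strategy $\mathbf s$. Put $F=\{\mathbf l:G_{\mathbf s}(\mathbf l)>P_{\mathbf s}(\mathbf l)\}$ and
$$\tau=G_{\mathbf s}(F)-P_{\mathbf s}(F)=\mathrm{TV}(G_{\mathbf s},P_{\mathbf s}).$$

**(a)** Clearly $\mathrm{Bias}\le\mathrm{Inst}$. By Assumption 2 we can copy every covariate to $Y$ along a path in $D_0$. The indicator of $F$ is then a utility with error $\tau$, which gives equality. For any $\mathbf s'\in\mathcal S$,
$$P_{\mathbf s'}k\le G_{\mathbf s'}k+\mathrm{Bias}\le G_{\hat{\mathbf s}}k+\mathrm{Bias}\le P_{\hat{\mathbf s}}k+2\,\mathrm{Bias}.$$

**(b)** Give $A_1$ an extra bit, "opt out", which is a fair coin under $o$. Copy all covariates and actions, including this bit, to $Y$ along paths with no intermediate action. For $0<\eta<1$ let
$$c(l_1)=(1-\eta)\,G_{\mathbf s}(F\mid l_1)+\eta\,P_{\mathbf s}(F\mid l_1).$$
Let the utility be $c(L_1)$ on opting out. Otherwise let it be 1 if all actions agree with $\mathbf s$ and $F$ occurs, and 0 if not.

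The distribution of $L_1$ is the same under $G_{\mathbf s}$ and $P_{\mathbf s}$, so $G_{\mathbf s}(F\mid l_1)\ge P_{\mathbf s}(F\mid l_1)$. A strategy that does not opt out at $l_1$ has computed conditional value at most $G_{\mathbf s}(F\mid l_1)$ and true conditional value at most $P_{\mathbf s}(F\mid l_1)$. Following $\mathbf s$ attains both.

Hence $\hat{\mathbf s}$ opts out only where these two numbers are equal, and its true value is at most $P_{\mathbf s}(F)$. Always opting out has true value $P_{\mathbf s}(F)+(1-\eta)\tau$. Let $\eta\to0$.

**(c)** Every model now has a twin, in which each observed node ignores its unobserved parents and is drawn from its observational distribution given all earlier observed nodes. The twin is an $\boldsymbol\varepsilon$-model with the same observational distribution, and its true values are the computed values of the original. A method gives the same answer for both, so the first claim follows from (a).

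For the second claim, take the model of (b) with $\eta=1/2$, together with its twin. For any strategy, the two true values sum to at most $G_{\mathbf s}(F)+P_{\mathbf s}(F)$. The two optimal values are at least $P_{\mathbf s}(F)+\tau/2$ and $G_{\mathbf s}(F)$. So the two regrets sum to at least $\tau/2$. ∎

### PROOF OF THEOREM 2

For sets $T_1,\dots,T_N\subseteq\mathbf U$, let $\kappa(T)$ be (1) with $T_i$ in place of $E_i$. Indices with $\varepsilon_i=0$ or $T_i=\emptyset$ contribute nothing, and we omit them from sums involving $\mu(T_i)$.

**Lemma 2.** If $\kappa(T)>0$, a maximiser $\mu$ is supported on $\bigcup_iT_i$, has $\mu(T_i)>0$ for each retained $i$, and satisfies
$$\sum_{i:\,U\in T_i}\frac{\varepsilon_i}{\sqrt{\mu(T_i)}}\le\kappa(T)\qquad\text{for every }U\in\mathbf U.\tag{2}$$

**Proof:** Mass outside the union could be moved with a strict gain. If $\mu(T_i)=0$, mixing in weight $t$ on a point of $T_i$ gains order $\sqrt t$ and loses at most order $t$. Finally, (2) says that the derivative towards the point mass at $U$ is non-positive. ∎

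#### Proof of part (a)

*The construction.* For each $U\in\bigcup_iE_i$, let node $U$ draw a sign $Z_U$, independently of the others. We shall make $Z_U$ available to every $A_i$ with $U\in E_i$, and reveal it only afterwards. Different $U$ use separate components and independent randomness.

Let $b_i$ be the stage-$i$ block of $U$. Let $j(U)$ be the last $j$ such that $b_{j-1}$ meets $\mathbf U(X)$ for some $X\in L_j$. If $U\in E_i$, then $b_i$ is live, so $i<j(U)$.

Give $U$ the *key* $Z_U$, and give every other node of $b_{j(U)-1}$ an independent fair sign as its key. Keys can be copied along unobserved paths,so an observed node $X$ can read the keys in $\mathbf U(X)$.

For $i=1,\dots,j(U)-1$ in turn, extend the current tree to a spanning tree of $b_i$. Use only edges whose ends lie in a common $\mathbf U(X)$ with $X\in\mathbf L^{\le i}$, and let that $X$ display the product of the two keys. Finally, let one covariate in $L_{j(U)}$ display one key from $b_{j(U)-1}$. This has three consequences.

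1. The edge products are independent fair signs, independent of all the $Z_U$.
2. Given the edge products, the last display is equivalent to $Z_U$. Thus $Z_U$ is revealed at $L_{j(U)}$.
3. If $U\in E_i$, then $A_i$ can read a key in $b_i$. By Assumption 1 it also reads the edge products spanning $b_i$, so it can compute $Z_U$.

Let $g_i$ be any function of $(Z_U)_{U\in E_i}$ whose range has length at most $\varepsilon_i$. Make $A_i$ binary, equal to 1 with probability $\delta e^{g_i}$. For small $\delta>0$ this is an $\boldsymbol\varepsilon$-model. Let $\mathbf s$ set every action to 1.

Under $P_{\mathbf s}$ the signs have their original distribution $P$. Under $o$, given $\mathbf l^{\le i}$ and $A_1=\dots=A_i=1$, the unrevealed signs have density proportional to
$$\exp(g_1+\dots+g_i)\tag{3}$$
with respect to $P$.

*One action.* Fix $U\in E_i$. Take $P(Z_U=1)=1/(1+e^{\varepsilon_i/2})$ and $g_i=\varepsilon_iZ_U/2$, with all other $g_j$ zero. By (3), $G_{\mathbf s}(Z_U=1)=e^{\varepsilon_i/2}/(1+e^{\varepsilon_i/2})$. The difference is $\tanh(\varepsilon_i/4)$.

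*All actions.* Inst is monotone in $\boldsymbol\varepsilon$, so by scaling we may assume $0<\kappa\le1$. Let $\mu$ maximise (1), let all signs be fair, and put
$$W=\sum_U\sqrt{\mu(U)}\,Z_U,\qquad W_i=\sum_{U\in E_i}\sqrt{\frac{\mu(U)}{\mu(E_i)}}\,Z_U,\qquad g_i=\frac{\varepsilon_i}2\,\mathrm{clip}(W_i).$$
Here clip truncates to $[-1,1]$, and $g_i=0$ for omitted indices. Under $P$, each of $W$ and $W_i$ has mean 0, second moment 1 and fourth moment at most 3. Since $x\,\mathrm{clip}(x)\ge x^2-\frac4{27}x^4$,
$$\mathrm E_P\Big(W\sum_ig_i\Big)=\sum_i\frac{\varepsilon_i}2\sqrt{\mu(E_i)}\;\mathrm E_P\{W_i\,\mathrm{clip}(W_i)\}\ge\frac5{18}\kappa.\tag{4}$$

Let $B_U$ be half the change in $\sum_ig_i$ when $Z_U$ goes from $-1$ to $1$. It is a function of the other signs. By (2),
$$0\le B_U\le\beta_U:=\tfrac12\kappa\sqrt{\mu(U)},$$
and the same bounds hold for each partial sum of the $g_i$. The left side of (4) equals $\sum_U\sqrt{\mu(U)}\,\mathrm E_PB_U$.

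Let $Q_j$ be the distribution of the signs obtained by drawing $\mathbf L^{\le j}$ from $G_{\mathbf s}$ and then the unrevealed signs from (3) with $i=j$. In particular, $Q_N$ is their distribution under $G_{\mathbf s}$.

Under (3), the mean of an unrevealed $Z_U$ given all other signs lies in $[0,\beta_U]$, and hence so does its mean given any subset of them. Ordering the signs by $j(U)$, we can therefore write $dQ_j/dP=\prod_U(1+m_UZ_U)$, where $m_U\in[0,\beta_U]$ depends only on earlier signs. Consequently
$$\|dQ_j/dP-1\|_2^2\le\prod_U(1+\beta_U^2)-1\le e^{\kappa^2/4}-1\le(0.54\,\kappa)^2,\tag{5}$$
and $\mathrm{TV}(Q_j,P)\le0.27$.

Now fix $U$ and take $j=j(U)-1$. The sign $Z_U$ has the same distribution under $Q_N$ and $Q_j$, and every $g_i$ that involves it has $i\le j$. As $\tanh x\ge0.92x$ on $[0,\frac12]$,
$$\mathrm E_{Q_N}Z_U=\mathrm E_{Q_j}\tanh B_U\ge0.92\,(\mathrm E_PB_U-0.27\beta_U).$$
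Summing with weights $\sqrt{\mu(U)}$ and using (4) gives
$$\mathrm E_{Q_N}W\ge0.92\,\big(\tfrac5{18}-0.135\big)\kappa\ge\kappa/8 .$$
With $f=dQ_N/dP-1$, Hölder's inequality and (5) yield
$$\kappa/8\le \mathrm E_P(fW)\le\|f\|_1^{1/2}\,(0.54\,\kappa)^{1/2}\,3^{1/4}.$$
The signs are functions of the covariates, so $\mathrm{TV}(G_{\mathbf s},P_{\mathbf s})\ge\frac12\|f\|_1\ge\kappa/120$. ∎

#### Preparation for the upper bounds

Fix an $\boldsymbol\varepsilon$-model and a strategy $\mathbf s$. Represent each unobserved $U$ as a function of its parents and an independent finite noise variable $\xi_U$, and write $\xi_T=(\xi_U)_{U\in T}$. The conditional probability of an observed node $X$ is then a function of earlier observed nodes and $\xi_{\mathbf U(X)}$.

From now on $P$, $\mathrm E$ and all norms refer to the joint distribution of $\xi$ and the covariates under $\mathbf s$. In that distribution the actions contribute no factor involving $\xi$. Two facts follow, both conditional on $\mathbf L^{\le i}$:

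- The vectors $\xi_b$, for stage-$i$ blocks $b$, are independent.
- The noise in the spent blocks is independent of the remaining noise and of all future covariates.

Let $w_i$ be the observational probability of the action prescribed by $\mathbf s$ at stage $i$. It is a function of $\mathbf L^{\le i}$ and $\xi_{\mathbf U(A_i)}$. For fixed $\mathbf L^{\le i}$, the range of $\log w_i$ has length at most $\varepsilon_i$. We write KL for relative entropy.

#### Proof of part (b)

Process the observed nodes one at a time in topological order, updating the blocks after each covariate. A block is live while it meets $\mathbf U(X)$ for an unprocessed covariate $X$.

Because $D$ is unbridged, each action factor involves either one block or only spent blocks. So under $o$, as under $\mathbf s$, the posterior of $\xi$ given the history factorises over the individual live blocks and the union of the spent ones.

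For a live block $b$, let $P_b$ and $O_b$ be the posteriors of $\xi_b$ under $\mathbf s$ and $o$. For a covariate $X$, put
$$K_X=\mathrm E\,\mathrm{KL}\{p(x\mid\text{past};\mathbf s)\,\|\,p(x\mid\text{past};o)\}.$$
Then $\mathrm{KL}(P_{\mathbf s}\|G_{\mathbf s})=\sum_XK_X$, and $K_X=0$ if $\mathbf U(X)=\emptyset$. Define
$$K(b)=\mathrm E\,\mathrm{KL}(P_b\|O_b)+\sum_{X\text{ processed},\ \mathbf U(X)\subseteq b}K_X,$$
and freeze this value when $b$ becomes spent. Let $\kappa(b)$ be (1) restricted to the processed actions and to distributions $\mu$ on $b$. We show by induction that
$$8K(b)\le\kappa(b)^2.\tag{6}$$
Initially both sides vanish.

*A covariate.* It merges the blocks $b_1,\dots,b_m$ that meet $\mathbf U(X)$ into one block $b$. Its distribution given the past and $\xi$ is the same in both regimes, so the chain rule gives $K(b)=\sum_rK(b_r)$. Mixing the maximisers for the $b_r$ with weights proportional to $\kappa(b_r)^2$ gives $\kappa(b)^2\ge\sum_r\kappa(b_r)^2$, because each processed $E_i$ lies within one current block. The other blocks are unaffected.

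*An action.* If $E_i=\emptyset$, no live block is affected. Otherwise $E_i$ is a single block $b$, and $O_b$ is reweighted by $w_i$ while $P_b$ is unchanged. With $g=\log w_i$, Hoeffding's lemma and Pinsker's inequality bound the increase in relative entropy by
$$\log \mathrm E_{O_b}e^g-\mathrm E_{P_b}g\le\varepsilon_i^2/8+\varepsilon_i\sqrt{\mathrm{KL}(P_b\|O_b)/2}.$$
By Jensen's inequality, $\sqrt{8K(b)}$ increases by at most $\varepsilon_i$. Meanwhile $\kappa(b)$ increases by exactly $\varepsilon_i$. This proves (6).

Summing over the final blocks and mixing maximisers once more gives $\mathrm{KL}(P_{\mathbf s}\|G_{\mathbf s})\le\kappa^2/8$. Pinsker's inequality then gives $\mathrm{TV}\le\kappa/4$. ∎

#### Proof of part (c)

**Lemma 3.** Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_N$ be $\sigma$-fields such that, given $\mathcal F_i$, the vectors $\xi_b$ for stage-$i$ blocks $b$ are independent. Let $T_i$ be a union of stage-$i$ blocks. Let $f_i$ be a function of $(\mathcal F_i,\xi_{T_i})$ that, given $\mathcal F_i$, has mean zero and range of length at most $\varepsilon_i$. Then there are $\omega_i\ge0$ with $\sum_i\omega_i=\kappa(T)^2$ such that, for every index set $I$ and every real $t$,
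$$\mathrm E\exp\Big(t\sum_{i\in I}f_i\Big)\le\exp\{t^2\omega(I)/8\},\qquad\omega(I)=\sum_{i\in I}\omega_i .$$

**Proof:** With $\mu$ from Lemma 2, put
$$\lambda_i=\frac{\varepsilon_i}{\kappa(T)\sqrt{\mu(T_i)}},\qquad\omega_i=\frac{\varepsilon_i^2}{\lambda_i}.$$
For omitted indices $f_i=0$, and we put $\lambda_i=\omega_i=0$. Then $\sum_i\omega_i=\kappa(T)^2$, and $\sum_{i:U\in T_i}\lambda_i\le1$ for every $U$.

Let $Q\ll P$, and let $H_i(T)$ be the relative entropy of $Q$ with respect to $P$ on the $\sigma$-field generated by $\mathcal F_i$ and $\xi_T$. Put $h_i=H_i(T_i)-H_i(\emptyset)$. We claim that
$$\sum_i\lambda_ih_i\le\mathrm{KL}(Q\|P).\tag{7}$$

The function $H_i(T)$ increases in $i$ and in $T$. On unions of stage-$i$ blocks it is supermodular. Indeed, $H_i(T)-H_i(\emptyset)$ equals $-\mathrm E_Q\log P(\xi_T\mid\mathcal F_i)$, which is additive over blocks, minus the conditional entropy of $\xi_T$ under $Q$, which is submodular.

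For $x:\mathbf U\to[0,1]$ define
$$\Phi_i(x)=\int_0^1H_i(\{U:x(U)>\theta\})\,d\theta .$$
This increases in $i$ and $x$, and lies between 0 and $\mathrm{KL}(Q\|P)$. For $x$ constant on stage-$i$ blocks, $\Phi_i(x)-H_i(\emptyset)$ is the Lovász extension of a supermodular function that vanishes at $\emptyset$. Such an extension is concave and positively homogeneous (Lovász, 1983), and hence superadditive.

Let $x_i(U)$ be the maximum of $\sum_{j<i:\,U'\in T_j}\lambda_j$ over $U'$ in the stage-$i$ block of $U$. Blocks only merge, and $T_i$ is a union of stage-$i$ blocks, so $x_i+\lambda_i\mathbf I_{T_i}\le x_{i+1}\le1$. Therefore, taking $\Phi_{N+1}=\Phi_N$,
$$\Phi_{i+1}(x_{i+1})\ge\Phi_i(x_i+\lambda_i\mathbf I_{T_i})\ge\Phi_i(x_i)+\lambda_ih_i .$$
Summing over $i$ proves (7).

Pinsker's inequality applied given $\mathcal F_i$, followed by Jensen's inequality, gives $|\mathrm E_Qf_i|\le\varepsilon_i\sqrt{h_i/2}$. By Cauchy–Schwarz and (7),
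$$\Big|\mathrm E_Q\sum_{i\in I}f_i\Big|\le\sqrt{\omega(I)\,\mathrm{KL}(Q\|P)/2}.$$
The lemma now follows from the variational formula $\log \mathrm Ee^{f}=\sup_Q\{\mathrm E_Qf-\mathrm{KL}(Q\|P)\}$. ∎

Below, $C$ denotes absolute constants that may change from line to line.

*Step 1: the density.* Let $\mathcal H_i$ be generated by $\mathbf L^{\le i}$. Let $\mathcal H_i'$ be generated by $\mathcal H_i$ and the noise in the spent stage-$i$ blocks. Both sequences increase. Put
$$v_i=\log w_i-\mathrm E(\log w_i\mid\mathcal H_i'),\qquad r_i=\mathrm E(\log w_i\mid\mathcal H_i')-\mathrm E(\log w_i\mid\mathcal H_i),$$
with partial sums $V_i$ and $R_i$.

Lemma 3 applies to the $v_i$ with $(\mathcal H_i',E_i)$, giving weights $\omega$ of total $\kappa^2$. In particular $\|V_N\|_2\le\kappa/2$. It also applies to the $r_i$ with $(\mathcal H_i,E_i^+)$, giving weights $\omega_+$ of total $\kappa_+^2$.

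The observational probability of $\xi$, $\mathbf l^{\le i+1}$ and the first $i$ prescribed actions is $P(\xi,\mathbf l^{\le i+1})\,w_1\cdots w_i$. Factors that are $\mathcal H_i$-measurable cancel in the conditional distribution of $L_{i+1}$. Hence $dG_{\mathbf s}/dP_{\mathbf s}=\rho_N$, where $\rho_0=1$ and
$$\rho_i=\rho_{i-1}\,\frac{\mathrm E(e^{R_i+V_i}\mid\mathcal H_{i+1})}{M_i},\qquad M_i=\mathrm E(e^{R_i+V_i}\mid\mathcal H_i).$$
The operators $\Delta_i=\mathrm E(\cdot\mid\mathcal H_{i+1})-\mathrm E(\cdot\mid\mathcal H_i)$ are mutually orthogonal projections, and
$$\rho_i-\rho_{i-1}=(\rho_{i-1}/M_i)\,\Delta_ie^{R_i+V_i}.\tag{8}$$

*Step 2: the increments.* Write
$$e^{R_i+V_i}=e^{R_i}+V_i+\Psi_i,\qquad\Psi_i=e^{R_i}(e^{V_i}-1)-V_i .$$
We have $\Delta_ie^{R_i}=0$, because $R_i$ is $\mathcal H_i'$-measurable and spent noise is conditionally independent of future covariates. Also $\Delta_iV_i=\Delta_iV_N$, so $\sum_i\|\Delta_iV_i\|_2^2\le\kappa^2/4$.

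For an interval $I=(a,b]$, put $\Psi_I=\Psi_b-\Psi_a$ and $m=|R_a|+|R_b|+|V_a|+|V_b|$. The mean value theorem gives
$$|\Psi_I|\le e^m\big(|R_b-R_a|\,|V_b|+m\,|V_b-V_a|\big).$$
Since $\kappa\le\kappa_+\le1$, Lemma 3 bounds the $L^6$ norms of $e^m$, $m$ and $V_b$ by $C$, $C\kappa_+$ and $C\kappa$ respectively. It bounds those of $R_b-R_a$ and $V_b-V_a$ by $C\sqrt{\omega_+(I)}$ and $C\sqrt{\omega(I)}$. By Hölder's inequality,
$$\|\Psi_I\|_2^2\le C\{\kappa^2\omega_+(I)+\kappa_+^2\omega(I)\}.$$

Each $(0,i]$ is a disjoint union of dyadic intervals, at most one of each length, and $\Psi_0=0$. Fix a length, and let $I(i)$ be the interval of that length used by $(0,i]$, if there is one. The dyadic intervals of that length are disjoint, so orthogonality gives
$$\sum_i\|\Delta_i\Psi_{I(i)}\|_2^2\le\sum_I\|\Psi_I\|_2^2\le C\kappa^2\kappa_+^2 .$$
There are at most $\log_2(2N)$ lengths. By the triangle inequality,
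$$\beta:=\Big(\sum_i\|\Delta_ie^{R_i+V_i}\|_2^2\Big)^{1/2}\le\kappa/2+C\kappa\kappa_+\log(2N).\tag{9}$$

*Step 3: stopping.* For $j\le i$ we have $\mathrm E(r_j\mid\mathcal H_i)=\mathrm E(r_j\mid\mathcal H_j)=0$. Jensen's inequality therefore gives $M_i\ge\exp \mathrm E(V_N\mid\mathcal H_i)$. By Doob's maximal inequality,
$$P(\min_iM_i<\tfrac12)\le \mathrm E|V_N|/\log2\le\kappa .$$

Let $J_i$ be the indicator that $\rho_{j-1}\le2$ and $M_j\ge\frac12$ for all $j\le i$. It is $\mathcal H_i$-measurable. Put $S=\sum_iJ_i(\rho_i-\rho_{i-1})$. By (8) and the orthogonality of martingale increments, $\|S\|_2\le4\beta$.

If $J_N=1$, then $\rho_N=1+S$. If $J_N=0$, then either $S>1$ or $\min_iM_i<\frac12$. Thus
$$\mathrm{TV}(G_{\mathbf s},P_{\mathbf s})=\mathrm E(1-\rho_N)_+\le \mathrm E|S|+P(J_N=0)\le2\,\mathrm E|S|+\kappa\le8\beta+\kappa .$$
Substituting (9) completes the proof. ∎
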